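# Keep the Blocks or Count Them: Size Limits for Conformal Screening from Mergeable Summaries

Claude

*Autonomous unpublished manuscript*

**Abstract.** To screen the weights of an ensemble of $d+1$ quantile forecasters, a mergeable summary must return the conformal shift of any weight vector to within $\epsilon$. It can keep its $n$ calibration blocks, at $O(\epsilon^{-d/2})$ bits each, or count them in the $O(\epsilon^{-(d+1)})$ bins of the CALQA histogram of Liu et al. We bound how far any summary can improve on these options. Throughout, $d$ is fixed, blocks have equal weight and are scored by their worst row, shifts lie in a unit window, $n$ is polynomial in $1/\epsilon$, and sizes are stated up to factors $\epsilon^{o(1)}$.

Keeping the blocks is optimal exactly up to $n=\epsilon^{-(1+d/4)}$, well before the histogram breaks even. For two members the optimal size is $\min\{n\epsilon^{-1/2},\,n^{1/3}\epsilon^{-4/3},\,\epsilon^{-2}\}$. If the answer may also miss the conformal rank by a small fraction $\eta\ge\epsilon$, as a block sample does, then for $n\ge\eta^{-2}$ the optimal size lies between $\epsilon^{-d/2}\eta^{-2+8/(d+8)}$ and $\epsilon^{-d/2}\eta^{-2+4/(d+4)}$. The lower bounds hold for randomized summaries and use blocks of order $\epsilon^{-d/2}$ rows. Our summaries are deterministic and never fall below the exact shift, but they depend on the merge order, do not support deletion and come with no running-time bound.

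## I. Introduction

Forecasts of $K=d+1$ models are often combined by averaging their quantiles, with weights chosen after the data have been stored. Split conformal prediction calibrates each choice of weights by a shift, which is an order statistic of the scores of $n$ calibration blocks. Liu et al. [1] showed that all these shifts can be bounded from one mergeable table, CALQA, which holds a histogram of scores at each point of a net of weights. For accuracy $\epsilon$ the table has order $\epsilon^{-(d+1)}$ counters.

Its competitors keep blocks: all of them in small groups, a sample in large ones. The experiments of [1] measure when each option wins and include a hybrid of blocks and histograms. The theory there does not decide the comparison. Its lower bound is about $\min\{n,\epsilon^{-(1+d/2)}\}$ bits, and it covers neither randomized summaries nor samples, which may miss the conformal rank. Table I shows what we prove, in terms of

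$$n_*=\epsilon^{-(1+d/4)},\qquad b_*=n_*\epsilon^{-d/2}=\epsilon^{-(1+3d/4)}.$$

**Table I.** Sizes in bits, under the conventions of the abstract.

| Option or bound | Rank | Size |
|---|---|---|
| All blocks, compressed | exact | $n\epsilon^{-d/2}$ |
| Net histogram [1] | exact | $\epsilon^{-(d+1)}$ |
| Theorem 1, for $n\ge n_*$ | exact | $b_*(n/n_*)^{d/(d+2)}$ |
| Lower bound, Theorem 3(a) | exact | $\min\{n\epsilon^{-d/2},\ b_*(n/n_*)^{1/3},\ \epsilon^{-(d+1)}\}$ |
| Block sample, compressed | slack $\eta$ | $\epsilon^{-d/2}\eta^{-2}$ |
| Theorem 2 | slack $\eta$ | $\epsilon^{-d/2}\eta^{-2+4/(d+4)}$ |
| Lower bound, Theorem 3(b) | slack $\eta$ | $\epsilon^{-d/2}\eta^{-2+8/(d+8)}$ |

A block score is a convex function of the weights, and at accuracy $\epsilon$ it has order $\epsilon^{-d/2}$ facets that can be moved independently. With more than $1/\epsilon$ blocks the graphs overlap, and one might expect the tolerance to hide such moves. It does not if the slopes form a lattice, because the scores then leave gaps at many weight vectors. Up to $n_*$ blocks can be arranged in this way. Beyond $n_*$, a lower bound on point–hyperplane incidences makes the gaps too rare, and the flat parts of the graphs can be compressed jointly.

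We prove three things.

- *Threshold.* In every dimension, keeping the blocks has the optimal exponent precisely up to $n_*$ (Corollary 1). The two standard options cross only at $n=\epsilon^{-(1+d/2)}$, so their hybrid is polynomially suboptimal.
- *Pairs.* For $d=1$ the upper and lower exponents agree for every polynomial $n$. A cube-root regime separates the blocks from the histogram (Theorems 1 and 3(a)).
- *Samples.* With rank slack, a compressed block sample can be improved by a factor $\eta^{\Theta(1/d)}$ and by no more (Theorems 2 and 3(b)).

## II. Related Work

*Summaries and range counting.* The closest result is [1, Theorem 3], which treats deterministic, order-independent states and holds already for one-row blocks. We allow long blocks and use the wider notion of mergeability of Agarwal et al. [2], with the logarithmic method [3]. Counting with a fuzzy boundary is the absolute model of da Fonseca and Mount [4]. Counting with additive error is the subject of $\varepsilon$-approximations [5], and Wei and Yi [6] derive space lower bounds for it from discrepancy.

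*Incidences.* The lattice in Lemma 5 is the configuration behind the discrepancy lower bounds of Chazelle and Lvov [7] for lines and of Adibelli and Tomon [8] for hyperplanes. The latter also analyse it by Fourier methods. Our addition is to place order $\epsilon^{-d/2}$ independent copies on the same convex functions.

Lemma 3 is a two-scale version, in all dimensions, of the planar incidence theorem of Cohen, Pohoata and Zakharov [9, Theorem 1.9]. Its outline is theirs: boxes of all shapes, uniformisation, an initial estimate and a high–low comparison. We choose the shape by a variational argument in the spirit of Preiss [10], and we prove the Fourier estimate like the double large sieve [11].

*Convex approximation.* The cost $\epsilon^{-d/2}$ of one block is Bronshtein's [12]. Lemma 2 plays primal against dual volume, as Arya, da Fonseca and Mount do [13], using the logarithmic Laplace transform as in [14], [15]. Theorem 2 combines the joint convexity behind conditional value-at-risk [16] with Dudley's device of adding the gradient to the position [17].

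## III. Preliminaries and Problem

*Running example.* Take two members and $n=\epsilon^{-3/2}$ blocks. The blocks and the histogram both need about $\epsilon^{-2}$ bits, and [1] gives the lower bound $\epsilon^{-3/2}$. The answer will be $\epsilon^{-11/6}$.

*Conventions.* The dimension $d\ge1$ and the miscoverage level $\alpha\in(0,1)$ are fixed. Constants may depend on them and on other fixed exponents, and $\epsilon$ is sufficiently small. We write $[a]=\{0,\dots,a-1\}$ and $\mathrm e(t)=e^{2\pi it}$.

*Blocks.* A weight vector is given by its last $d$ coordinates, $v\in\Delta=\{v\ge0:\sum_iv_i\le1\}$. A block is scored by its worst row, the rule used in the experiments of [1]. We need two facts from that paper.

- **(F1)** A block score $S_U(v)$ is a maximum of finitely many affine *pieces* with slopes in $[-1,1]^d$. This follows from the scale rule of [1, Section III].
- **(F2)** A maximum of $\ell$ affine functions with values in $[0,1]$ on $\Delta$ is the score of a block of $\ell$ legal rows [1, Lemma 3(a)].

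For upper bounds we allow every function as in (F1). A block is *bounded* if all its intercepts lie in $[-4,4]$.

*Exact shift.* For a multiset $A$ of blocks let $C_A(v,t)=\#\{U\in A:S_U(v)\le t\}$. Let $s_r(A,v)$ be the $r$-th smallest score, taken to be $-\infty$ for $r<1$ and $+\infty$ for $r>|A|$. The exact shift is $s_k$, where $k=\lceil(1-\alpha)(|A|+1)\rceil$.

**Definition 1 (Summary classes).** A *summary* of size $b$ and capacity $n$ maps a block to a $b$-bit string, merges two strings into one, and answers a query $v$ from a string with a number $\hat s$. Shared random bits are free. The following conditions refer to every $A$ with $|A|\le n$, every merge tree and every $v\in\Delta$, with $e=\lfloor\eta|A|\rfloor$.

- It is *$(\epsilon,\eta)$-accurate* if $s_{k-e}-\epsilon\le\hat s\le s_{k+e}+\epsilon$ with probability at least $2/3$ whenever all scores lie in $[0,1]$.
- It is *$(\epsilon,\eta)$-safe* if it is deterministic, $\hat s\ge s_k$ always, and $\hat s\le s_{k+e}+\epsilon$ whenever $s_{k+e}\in[0,1]$.

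Safe summaries are accurate, and they inherit the coverage of the exact shift. The mergeable states that [1] calls valid and $\epsilon$-tight on $[0,1]$ are $(\epsilon,0)$-safe.

**Problem 1 (Least size).** Bound the size of accurate summaries from below and the size of safe summaries from above.

Call two multisets of equal size *$(\epsilon,D)$-close* if $C_A(v,t)\le C_{A'}(v,t+\epsilon)+D$ for all $v\in\Delta$ and $t\in\mathbb R$, and likewise with $A,A'$ exchanged. Both errors add along chains. Under disjoint unions only $D$ adds.

**Lemma 1 (Codes and separated families).** Let $L=\lfloor\log_2n\rfloor+1$ and $c_\alpha=\lceil3/\alpha+1/(1-\alpha)\rceil$.

(a) Suppose that for each $m\le n$ the multisets of $m$ bounded blocks have $b$-bit codes such that equal codes imply $(\frac{\epsilon}{2L},\frac{\eta m}{2L})$-closeness. Then there is an $(\epsilon,\eta)$-safe summary of capacity $n$ and size $L(b+1)$.

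(b) Let $\mathcal A$ be a family of multisets of $m\le n/c_\alpha$ blocks with scores in $[0,1]$, no two of them $(3\epsilon,2c_\alpha\eta m)$-close. Then every $(\epsilon,\eta)$-accurate summary of capacity $n$ has size $\Omega\bigl((\log_2|\mathcal A|-1)/\log(m/\epsilon)\bigr)$.

*Intuition.* Codes are merged like the digits of a binary counter. Conversely, padding with constant blocks, as in [1, Lemma 3], moves any rank to the conformal one. *Full proof:* Section A.1.

## IV. Two Smaller Summaries

### A. Exact Rank

We store the strongly curved parts of each score separately and pool the flat parts.

**Lemma 2 (Few curved patches).** Let $\epsilon\le r\le\sqrt\epsilon$ and $\epsilon_1=C\epsilon\log(1/\epsilon)$, for a suitable constant $C$. Every bounded block $U$ has a list of $O(r\epsilon^{-(d+1)/2})$ *patches* of $O(\log(1/\epsilon))$ bits each. A patch is an ellipsoid together with an affine function within $\epsilon_1$ of $S_U$ on it. If $v\in[0,2]^d$ lies in none of the ellipsoids, then on the ball $B(v,r)$ the score is within $\epsilon_1$ of an affine function with slope in $[-2,2]^d$.

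*Intuition.* Thin patches occupy little volume, and the gradients on all patches occupy bounded volume. For each patch the product of the two volumes is of order $\epsilon^d$. *Full proof:* Section A.2.

*Affine scores.* Identify the function $p\mapsto y+x\cdot p$ with the *point* $P=(x,y)\in[0,1)^{d+1}$. A *query* is $H=(p,t)\in[0,1)^d\times\mathbb R$, and $z(P,H)=y+x\cdot p-t$. A dyadic cube of side $2^{-i}$ has level $i$. A *box* of shape $(a,b)$ and level $a+b$ is a set of pairs

$$\{(P,H):\ x\in X,\ p\in W,\ y+x\cdot p_0\in Y\},$$

where $X,W,Y$ are dyadic cubes of levels $a,b,a+b$ with lowest corners $x_0,p_0,y_0$. The change of variables

$$\begin{aligned}\bar x&=2^a(x-x_0),&\bar y&=2^{a+b}(y+x\cdot p_0-y_0),\\ \bar p&=2^b(p-p_0),&\bar t&=2^{a+b}\bigl(t-y_0-x_0\cdot(p-p_0)\bigr)\end{aligned}\tag{1}$$

maps the box to the standard domain and multiplies $z$ by $2^{a+b}$.

Boxes of shape $(a,0)$ are *point cubes*. A *query cube* consists of the pairs whose query lies in a given dyadic cube. For integers $J\ge l$, the *regions* are the boxes of level at most $l$ and the point and query cubes of level at most $J$. A pair is *near* if $|z|\le(d+3)2^{-l}$.

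**Lemma 3 (Spread pairs have incidences).** For $\beta>1+d/2$ there are $\gamma_0>0$ and $l_0$ with the following property. Let $J\ge l\ge l_0$. Let $\omega$ be a finitely supported probability measure on near pairs with $\omega(R)\le2^{\gamma_0l-\beta\,\mathrm{level}(R)}$ for every region $R$. Then independent pairs $(P,H),(P',H')$ drawn from $\omega$ satisfy

$$\mathbb P\bigl(|z(P,H')|\le2^{-J}\bigr)>2^{-J-l}.$$

*Intuition.* After rescaling by a well-chosen shape, counting gives many coarse incidences. High frequencies are too weak to cancel them. *Full proof:* Section A.3.

**Lemma 4 (Pooling affine scores).** Let $\beta>1+d/2$, $n\ge4$ and $0\le J\le\log_2n$. Every multiset of at most $n$ points has a code of $O(2^{\beta J}\log^Cn)$ bits which determines, for every query, a number between $\#\{z<-2^{1-J}\}$ and $\#\{z\le2^{1-J}\}$.

*Intuition.* A query with many points inside its tolerance can be answered approximately. By Lemma 3, the other queries cause trouble only in a sparse family of regions, on which we recurse. *Full proof:* Section A.4.

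**Theorem 1 (Exact rank).** For every $\gamma>0$ there is an $(\epsilon,0)$-safe summary of capacity $n$, for blocks of any length, of size at most

$$\epsilon^{-\gamma}\log^{C}(n/\epsilon)\cdot\min\bigl\{n\epsilon^{-d/2},\ b_*(n/n_*)^{d/(d+2)},\ \epsilon^{-(d+1)}\bigr\},$$

where $C=C(d,\gamma)$.

*Intuition.* The patches cost $nr\epsilon^{-(d+1)/2}$ bits. The flat parts form order $r^{-(d+1)}$ pools of about $(r/\epsilon)^{1+d/2}$ bits each. We balance the two. *Full proof:* Section A.5.

*Running example, continued.* At $r=\epsilon^{2/3}$ each block keeps order $\epsilon^{-1/3}$ patches instead of $\epsilon^{-1/2}$ facets. Patches and pools then both cost about $\epsilon^{-11/6}$ bits.

### B. Rank Slack

**Theorem 2 (A corrected sample).** For $0<\eta<1$ there is an $(\epsilon,\eta)$-safe summary of capacity $n$, for blocks of any length, of size at most $\epsilon^{-d/2}\eta^{-2+4/(d+4)}\log^C\frac{n}{\epsilon\eta}$.

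*Intuition.* We store smoothed counts at some anchor queries and use a sample only to estimate the difference from the nearest anchor. By convexity, order $\tau^{-1}(\epsilon\tau)^{-d/2}$ anchors bring the variance down to $\tau$, whatever the data. *Full proof:* Section A.6.

## V. Summary Size: A Sharp Threshold and a Cube-Root Law

Both lower bounds come from one family.

**Lemma 5 (Lattice blocks).** There are $c_0,c_1>0$ such that the following holds for integers $a\ge1$ and $0<\epsilon\le c_0a^{-4}$. There is a family $\mathcal A$ of multisets of $m=a^{d+4}$ functions, with $\log_2|\mathcal A|\ge c_1m\epsilon^{-d/2}$, such that:

(i) each function is a maximum of $O(\epsilon^{-d/2})$ affine functions, all bounded in absolute value by $(1+\|v\|_\infty)/20$ on $\mathbb R^d$;

(ii) any two members, in one of the two orders, satisfy $C_A(v,t)>C_{A'}(v,t+\epsilon)+c_1a^{d/2}$ for some $t$ and some $v\in[0,\frac1{10d}]^d$.

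*Intuition.* Each function is a polyhedral paraboloid tilted by a lattice slope, and each facet carries one bit. At lattice queries all scores differ by multiples of $2\epsilon$, so the tolerance is useless. A typical count involves $a^d$ bits and fluctuates by $a^{d/2}$. *Full proof:* Section A.7.

**Theorem 3 (Lower bounds).** The following hold even for summaries that need only handle blocks of $O(\epsilon^{-d/2})$ legal rows.

(a) For $n\ge c_\alpha$, every $(\epsilon,0)$-accurate summary of capacity $n$ has size

$$\Omega\Bigl(\min\bigl\{n\epsilon^{-d/2},\ b_*(n/n_*)^{1/3},\ \epsilon^{-(d+1)}\bigr\}\big/\log(1/\epsilon)\Bigr).$$

(b) There is $\eta_0>0$ such that for $\epsilon^{1+d/8}\le\eta\le\eta_0$ and $n\ge\eta^{-2}$, every $(\epsilon,\eta)$-accurate summary of capacity $n$ has size

$$\Omega\bigl(\epsilon^{-d/2}\eta^{-2+8/(d+8)}/\log(1/\epsilon)\bigr).$$

*Intuition.* Lemma 5 reaches $n_*$ blocks at $a\asymp\epsilon^{-1/4}$. Beyond that we use $g^{d+1}$ shrunken copies, shielded from each other by cones. This multiplies the blocks by $g^{3d/4}$ and the bits by $g^{d/4}$. *Full proof:* Section A.8.

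Comparing Theorems 1 and 3(a) gives the following.

**Corollary 1 (Threshold and pairs).** Fix $\nu>0$, let $n=\lceil\epsilon^{-\nu}\rceil$ and $\eta=0$, and allow blocks of any length. The least size of an accurate summary, and likewise of a safe one, is $n\epsilon^{-d/2+o(1)}$ if and only if $\nu\le1+d/4$. For $d=1$ it is

$$\epsilon^{-\min\{\nu+1/2,\ (\nu+4)/3,\ 2\}+o(1)}.$$

*Consequences for the ensembles of [1].* At $n=\epsilon^{-(1+d/2)}$, Theorem 1 lowers the exponent of the hybrid by $d/(2d+4)$. Table II evaluates the bounds with rank slack at $\eta=\epsilon$. They differ by $4d/((d+4)(d+8))$, which is below $0.18$ and tends to zero with $1/d$.

**Table II.** Exponents of $1/\epsilon$ at $\eta=\epsilon$, for polynomial $n\ge\epsilon^{-2}$, rounded outwards.

| Members $K$ | Net histogram | Compressed sample | Theorem 2 | Theorem 3(b) |
|---|---|---|---|---|
| 2 | 2 | 2.5 | 1.70 | 1.61 |
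| 4 | 4 | 3.5 | 2.93 | 2.77 |
| 6 | 6 | 4.5 | 4.06 | 3.88 |
| 12 | 12 | 7.5 | 7.24 | 7.07 |

## VI. Conclusion

For long blocks, joint compression begins to pay at $\epsilon^{-(1+d/4)}$ blocks. For pairs the optimal size then grows like the cube root of $n$ until it meets the histogram. With rank slack, compressed samples come within $O(1/d)$ of the optimal exponent.

Two gaps remain. For $d\ge2$, our bounds beyond the threshold grow with exponents $1/3$ and $d/(d+2)$. The saving over samples has an exponent between $4/(d+4)$ and $8/(d+8)$. All results are asymptotic and make no claim about byte counts on the panels of [1].

## Appendix A: Proofs

Auxiliary letters are local to each subsection. We use five published results.

- **(T1)** [12] Uniformly bounded, uniformly Lipschitz convex functions on a cube in $\mathbb R^d$ have an $\epsilon$-net in the supremum norm of cardinality $2^{O(\epsilon^{-d/2})}$.
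- **(T2)** [18] A real random variable $Z$ with a log-concave density satisfies $\mathbb EZ^4\le C(\mathbb EZ^2)^2$.
- **(T3)** [19] If the reals $\theta_r$ are $\delta$-separated modulo 1 and $u$ runs over $b$ consecutive integers, then $\sum_u|\sum_rc_r\mathrm e(u\theta_r)|^2$ differs from $b\sum_r|c_r|^2$ by at most $\delta^{-1}\sum_r|c_r|^2$.
- **(T4)** [5] For $0<\theta\le\frac12$, every finite multiset in $\mathbb R^{d+1}$ has a sub-multiset of size $O(\theta^{-2+2/(d+2)}\log^C(1/\theta))$ that preserves the fraction of points in every halfspace to within $\theta$.
- **(T5)** [20] If $z$ has independent centred entries in $[-1,1]$, then $\mathbb P(|z^\top Qz-\mathbb Ez^\top Qz|>t)\le2\exp(-c\min\{t^2/\|Q\|_F^2,\ t/\|Q\|\})$.

### A.1 Proof of Lemma 1 (codes and separated families)

(a) Clip every intercept to $[-4,4]$. Slopes contribute at most 1 on $\Delta$, so $C_A(v,t)$ is unchanged for $|t|<3$. Fix one representative multiset for each size and code.

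The summary holds at most one code for each size $2^i$, $i<L$. In a merge, two codes of size $2^i$ are replaced by the code of the union of their representatives, with carries. Every block passes through at most $L$ encodings. So the union $A'$ of the stored representatives is $(\epsilon/2,e')$-close to the clipped data, where $e'=\lfloor\eta|A|/2\rfloor$.

Hence $s'=s_{k+e'}(A',v)+\epsilon/2$ lies between $s_k$ and $s_{k+2e'}+\epsilon$ of the clipped data. Return $\max(s',0)$ if $s'\le2$, and $+\infty$ otherwise. Since $2e'\le e$, this is safe for the original data.

(b) Put $N=c_\alpha m$, $k=\lceil(1-\alpha)(N+1)\rceil$ and $e=\lfloor\eta N\rfloor$. Then $m\le k\le N-m$. For $1\le i\le m$ let $B_i$ consist of $k-i$ blocks of constant score 0 and $N-m-k+i$ blocks of constant score 1. Then $s_{k+j}(A\uplus B_i,v)=s_{i+j}(A,v)$ whenever $1\le i+j\le m$.

Two members of $\mathcal A$ satisfy, in some order, $C_A(v,t)\ge C_{A'}(v,t+3\epsilon)+2e+1$ for some $(v,t)$. Put $i=C_{A'}(v,t+3\epsilon)+e+1$. Then $1\le i-e\le i+e\le m$ and

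$$s_{i+e}(A,v)\le t,\qquad s_{i-e}(A',v)>t+3\epsilon.$$

Move $v$ to a fixed $\epsilon/2$-net of $\Delta$ in $\ell_1$. The two order statistics still differ by more than $2\epsilon$, so no answer is acceptable for both $A\uplus B_i$ and $A'\uplus B_i$.

Run $T=O(\log(m/\epsilon))$ independent copies of the summary, merging $A$ with $B_i$ last. For each $A$, with probability at least $1/2$, the median answer is acceptable for all $i$ and all net points. Fix random bits for which this holds for half of $\mathcal A$. The $T$ strings of $A$ determine all the medians, so they distinguish these members. Thus $Tb\ge\log_2|\mathcal A|-1$. ∎

### A.2 Proof of Lemma 2 (few curved patches)

*Step 1 (smoothing).* Let $\kappa$ be the convex conjugate of $S_U+\epsilon\|\cdot\|_1$. It is infinite outside $[-2,2]^d$. Put

$$F(v)=\epsilon\log\int\exp\bigl((x\cdot v-\kappa(x))/\epsilon\bigr)\,dx.$$

Always $x\cdot v-\kappa(x)\le S_U(v)+\epsilon\|v\|_1$. If $x$ is within $\epsilon$, in $\ell_\infty$, of the slope of a piece active at $v$, then $x\cdot v-\kappa(x)\ge S_U(v)-\epsilon\|v\|_1$. Hence $|F-S_U|=O(\epsilon\log(1/\epsilon))$ on $\Omega=[-1,3]^d$.

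Let $X$ have the log-concave density proportional to the integrand. Then $\nabla F=\mathbb EX\in[-2,2]^d$. With $Y=(X-\mathbb EX)/\epsilon$ define

$$G(v)=(\nabla^2F+I)/\epsilon=\mathbb EYY^\top+I/\epsilon,\qquad\|h\|_v^2=h^\top G(v)h.$$

The matrix $\epsilon G$ is the Jacobian of the injective map $v\mapsto\nabla F(v)+v$, which is bounded on $\Omega$. Therefore

$$\int_\Omega\operatorname{tr}G=O(1/\epsilon),\qquad\int_\Omega\det G=O(\epsilon^{-d}).\tag{2}$$

*Step 2 (ellipsoids).* The derivative of $\|h\|_v^2$ in direction $u$ is $\mathbb E(h\cdot Y)^2(u\cdot Y)$. By Cauchy–Schwarz and (T2) its absolute value is at most $C\|h\|_v^2\|u\|_v$. Integrate along a segment, first with $h=u$ and then with arbitrary $h$. For a small constant $c$ this gives

$$\tfrac12G(v)\preceq G\preceq2G(v)\quad\text{on}\quad E_v=\{v+u:\|u\|_v\le c\}.$$

So $F$ is within $\epsilon$ of its tangent plane at $v$ throughout $E_v$. The semi-axes of $E_v$ lie between a constant times $\epsilon$ and $\sqrt\epsilon$.

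*Step 3 (counting).* Call $v\in[0,2]^d$ *thin* if $E_v\not\supseteq B(v,r)$. Then $\operatorname{tr}G(v)\ge c^2/r^2$. Choose a maximal set of thin points $v_1,\dots,v_N$ whose ellipsoids $E_i$, shrunk tenfold about their centres, are disjoint. By Step 2 the ellipsoids shrunk twofold cover all thin points. Since $|E_i|\asymp(\det G(v_i))^{-1/2}$, equation (2) gives

$$\sum_i|E_i|=O(r^2/\epsilon),\qquad\sum_i|E_i|^{-1}=O(\epsilon^{-d}).$$

By Cauchy–Schwarz, $N=O(r\epsilon^{-(d+1)/2})$. For each $i$, store to precision $\epsilon^{O(1)}$ the tangent plane and an ellipsoid between $E_i$ and its half. A point outside these ellipsoids is not thin, so its own tangent plane serves on $B(v,r)$. ∎

### A.3 Proof of Lemma 3 (spread pairs have incidences)

Put $\beta_0=1+d/2$. Decreasing $\beta$ weakens the hypothesis, so assume $\beta=\beta_0+3\vartheta$ with $0<\vartheta\le\frac13$. If the lemma fails, there is a sequence of counterexamples with $\gamma_0\to0$ and $l\to\infty$. The notation $o(l)$ refers to this sequence.

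*Step 1 (Fourier estimate).* Let $\mu$ be a finite measure on pairs, with $y$ now allowed to be any real number. Suppose its point cubes and query cubes of level $i$ have masses at most $M$ and $M'$ respectively. Let $\Xi_0=[-\frac12,\frac12]$ and $\Xi_i=\{2^{i-2}<|\xi|\le2^{i-1}\}$ for $i\ge1$. We claim

$$\int_{\Xi_i}\Bigl|\iint\mathrm e(\xi z(P,H'))\,d\mu\,d\mu\Bigr|\,d\xi\le C2^{\beta_0i}\|\mu\|\sqrt{MM'}.\tag{3}$$

Put $r=2^{-i}$. Write $x=x^0+rx^1$ with $x^0\in r\mathbb Z^d$ and $x^1\in[0,1)^d$, and split $y$ and the coordinates $p,t$ of $H'$ in the same way. Then

$$\xi z=\xi(y^0+x^0\cdot p^0-t^0)+\xi r\,(y^1+x^1\cdot p+x^0\cdot p^1-t^1).$$

Expand the exponential of the last term in a power series. Each monomial is a product of functions of $\xi$, of $P$ and of $H'$, all bounded by 1, and the coefficients have bounded absolute sum. So it suffices to bound

$$\int_{\Xi_i}\Bigl|\sum f(x^0,y^0)f'(p^0,t^0)\,\mathrm e\bigl(\xi(y^0+x^0\cdot p^0-t^0)\bigr)\Bigr|\,d\xi,$$

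where $\|f\|_2^2\le M\|\mu\|$ and $\|f'\|_2^2\le M'\|\mu\|$. For $\xi\in\Xi_i$ the matrix $(\mathrm e(\xi x^0\cdot p^0))$ has norm at most $(5/r)^{d/2}$. This is (T3) in each coordinate with separation $r/4$, and it is trivial for $i=0$. Cauchy–Schwarz and Parseval's identity in $y^0$ and $t^0$, over one period $1/r$, bound the integral by $(5/r)^{d/2}r^{-1}\|f\|_2\|f'\|_2$. This proves (3).

*Step 2 (uniformisation).* The definition of a box gives the following fact.

**(V)** Over the points of a box of shape $(a,b)$, the value $y+x\cdot p$ varies by $O(2^{-a-b})$, for each fixed $p$ within $O(2^{-b})$ of $W$.

In particular, a box meets $O(1)$ boxes of each shape $(a\pm1,b)$ and $(a,b\pm1)$.

Choose $O(\sqrt l)$ shapes that are $o(l)$-dense among those with $a+b\le l$. Each shape has at most $2^{Cl}$ nonempty boxes. Discard the pairs lying in a box of a chosen shape with mass below $2^{-(C+1)l}$. This loses mass $o(1)$. Classify the other pairs by the integer parts of the binary logarithms of the masses of their boxes of the chosen shapes. There are $2^{o(l)}$ classes. Let $\mu$ be $\omega$ conditioned on the heaviest class, so that $\mu\le2^{o(l)}\omega$.

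Let $N(a,b)$ count the boxes of shape $(a,b)$ with positive $\mu$-mass, and let $M(a,b)$ be their largest mass. For the chosen shapes $1\le NM\le2^{o(l)}$. Both $\log N$ and $\log M$ are $O(1)$-Lipschitz by (V), so this holds for all shapes. By Arzelà–Ascoli, along a subsequence and uniformly in $a+b\le l$,

$$N(a,b)=2^{l\,g(a/l,b/l)+o(l)},\qquad M(a,b)=2^{-l\,g(a/l,b/l)+o(l)}.$$

Here $g$ is Lipschitz on the triangle $\{q\ge0:q_1+q_2\le1\}$, with $g(0)=0$ and $g(q)\ge\beta(q_1+q_2)$.

*Step 3 (a good shape).* We claim that the triangle contains points $q$ arbitrarily close to 0 with

$$g(q+\tau e_1)+g(q+\tau e_2)\ge2g(q)+2(\beta-\vartheta)\tau\qquad(0\le\tau\le\tfrac12),\tag{4}$$

$$g(q+\tau e_1)+g(q+\tau e_2)-g(q+\tau e_1+\tau e_2)=g(q)+o(\tau)\qquad(\tau\downarrow0).\tag{5}$$

Let $G(q)=g(q)-\beta(q_1+q_2)\ge0$ have Lipschitz constant $L$. Extend it by $G(q)=G(q_1^+,q_2^+)+(L+1)(q_1^-+q_2^-)$. Fix $0<\rho<\frac14$. Call $q$ *good* if $|q|<\rho$ and

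$$G(q+\tau e_1)+G(q+\tau e_2)-2G(q)>-\vartheta\tau\quad\text{for all }0<\tau\le\tfrac12.\tag{6}$$

A point with a negative coordinate violates (6) for small $\tau$. So it suffices to find a good point at which $G$ is differentiable.

Call $\theta$ a *subgradient* at $q$ if $G(q+u)\ge G(q)+\theta\cdot u-o(|u|)$. Subgradients are bounded, so we can fix $\lambda>0$ with $\lambda|\theta|^2\le\vartheta/2$ for all of them. Put $\Psi(\theta)=\theta_1+\theta_2+\lambda|\theta|^2$ and $\kappa=\vartheta/8$.

The origin is good and has subgradient 0. Among all subgradients at good points choose $\theta$, at $q$, such that $\Psi(\theta)\ge0$ and $\Psi(\theta)+\lambda\kappa^2/2$ exceeds the supremum of $\Psi$ over them. Then $\theta_1+\theta_2\ge-\vartheta/2$.

Let $h(u)=G(q+u)-G(q)-\theta\cdot u$. Choose a small $r>0$ with $h(u)\ge-\kappa|u|/2$ for $|u|\le2r$, and define the Lipschitz function

$$h_1(u)=\min_{|u'|\le2r}\{h(u')+\kappa|u-u'|\}.$$

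Comparison with $u'=0$ shows that every minimiser has $|u'|\le4|u|$. Hence $h_1(0)=0$ and $h_1(u)\ge-o(|u|)$.

A minimiser also satisfies $h(u'')\ge h(u')-\kappa|u''-u'|$ for $|u''|\le2r$. For small $u$ this gives (6) at $q+u'$ for $\tau\le r$, because $\theta_1+\theta_2-2\kappa>-\vartheta$. For $r\le\tau\le\frac12$, inequality (6) persists near $q$ by compactness. So $q+u'$ is good for all $u$ in some disc around 0.

Put $\zeta=\nabla\Psi(\theta)$. If $\zeta\cdot\nabla h_1\le-\lambda\kappa^2/2$ almost everywhere on that disc, then $h_1(\tau\zeta)\le-\tau\lambda\kappa^2/2$ for small $\tau>0$, contradicting $h_1(u)\ge-o(|u|)$. By Rademacher's theorem, the disc therefore contains a point $u$ at which $h$ and $h_1$ are differentiable and $\chi=\nabla h_1(u)$ satisfies $\zeta\cdot\chi>-\lambda\kappa^2/2$.

Suppose $u$ has a minimiser $u'\ne u$. The cone $h(u')+\kappa|\cdot-u'|$ touches $h_1$ from above at $u$, so $|\chi|=\kappa$. Moreover $h(u'+w)\ge h_1(u+w)-\kappa|u-u'|$ for small $w$, with equality at $w=0$. So $\theta+\chi$ is a subgradient at the good point $q+u'$. But

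$$\Psi(\theta+\chi)=\Psi(\theta)+\zeta\cdot\chi+\lambda\kappa^2>\Psi(\theta)+\lambda\kappa^2/2,$$

which contradicts the choice of $\theta$. Thus $u'=u$, and $q+u$ is the required point.

*Step 4 (coarse incidences).* Fix $q$ with (4), (5), $q_1+q_2\le\frac12$ and $g(q)\le\vartheta/2$. Fix $0<\tau<\frac18$ for which the error in (5) is at most $\vartheta\tau/2$. Put $(a,b)=\lfloor lq\rfloor$, $j=\lfloor\tau l\rfloor$ and $\Theta=2^{-lg(q)}$.

Restrict $\mu\otimes\mu$ to the event that the two pairs have $x$ in the same level-$a$ cube $X$ and $p$ in the same level-$b$ cube $W$. Let $\pi$ be the image of this restriction under $2^{a+b}z(P,H')$.

Call a box of shape $(a+j,b)$ or $(a,b+j)$ *heavy* if its mass is at least $1/(4N)$, with $N$ taken at its shape. At least half of $\mu$ lies in heavy boxes of both shapes. The intersection of two boxes $R,R'$ of these respective shapes is covered by $2^j$ boxes of shape $(a+j,b+j)$. So at least $2^{-j-1}/M(a+j,b+j)$ heavy couples $(R,R')$ intersect.

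For such a couple take $(P,H)\in R$ and $(P',H')\in R'$ in the support of $\mu$, and let $P''$ be the point of a pair in $R\cap R'$. All three pairs share $X$ and $W$. By (V) and nearness, each of

$$z(P,H')-z(P'',H'),\qquad z(P'',H')-z(P',H'),\qquad z(P',H')$$

is $O(2^{-a-b-j})$. With (5), we obtain

$$\pi[-C2^{-j},C2^{-j}]\ge\frac{2^{-j}}{32\,N(a+j,b)\,N(a,b+j)\,M(a+j,b+j)}\ge2^{-j}\,\Theta\,2^{-\vartheta j/2-o(l)}.\tag{7}$$

*Step 5 (high frequencies).* For each $(X,W)$, rescale the corresponding part of $\mu$ by (1) with $y_0=0$. Apply (3) and sum over $(X,W)$, using the following bounds on masses.

Let $i\le l/2$. A rescaled point cube of level $i$ is a box of shape $(a+i,b)$. The near pairs in a rescaled query cube of level $i$ lie in $O(1)$ boxes of shape $(a,b+i)$, since their rescaled $z$ is $O(2^{-i})$. By (4), $\sqrt{MM'}\le\Theta\,2^{-(\beta-\vartheta)i+o(l)}$.

Let $i>l/2$. The rescaled cubes have original diameter $O(2^{-i})$, so their masses are at most $2^{o(l)-\beta\min(i,J)}$. Also $2^{-\vartheta i}\le\Theta$. In both cases

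$$\int_{\Xi_i}|\hat\pi|\le\Theta\,2^{-2\vartheta i+\beta(i-J)^++o(l)}.\tag{8}$$

Fix a smooth even $\psi$ supported in $[-1,1]$, with $0\le\psi\le1$ and $\psi=1$ on $[-\frac12,\frac12]$. Put

$$I(i)=\int2^i\psi(2^iz)\,d\pi(z)=\int\hat\psi(2^{-i}\xi)\,\hat\pi(\xi)\,d\xi.$$

By (7), $I(j')\ge\Theta\,2^{-\vartheta j/2-o(l)}$ for some $j'=j-O(1)$. Since $\hat\psi$ is Lipschitz and decays rapidly, on $\Xi_i$ we have

$$|\hat\psi(2^{-J}\xi)-\hat\psi(2^{-j'}\xi)|\le C2^{\vartheta(i-j)-\beta(i-J)^+}.$$

Summing against (8) gives $|I(J)-I(j')|\le\Theta\,2^{-\vartheta j+o(l)}$. As $j\asymp l$, this is negligible beside $I(j')$, and so $I(J)\ge2^{-l/2}$ for large $l$. The probability in the lemma is then at least $2^{-o(l)}2^{-J}I(J)>2^{-J-l}$, a contradiction. ∎

### A.4 Proof of Lemma 4 (pooling affine scores)

Fix $n$. Put $\lambda=1/(2\log_2n)$, $\delta=2^{-J}$ and $m(H)=\#\{P:|z(P,H)|\le\delta\}$. Copies of a point count as different points. We construct answers $\hat C$ with the stronger property

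$$\#\{z<-2\delta\}+(\tfrac12-\lambda J)\,m(H)\le\hat C(H)\le\#\{z\le2\delta\}-(\tfrac12-\lambda J)\,m(H).\tag{9}$$

Let $E(J)$ be the number of bits needed.

*Step 1 (base case).* Round each $P$ to a point $\tilde P$ of a grid of spacing $\Theta(\delta)$, changing every $z$ by less than $\delta/2$. Put

$$\phi_H(P)=\tfrac12\mathbf 1\{z(\tilde P,H)\le-\tfrac32\delta\}+\tfrac12\mathbf 1\{z(\tilde P,H)\le\tfrac32\delta\}.$$

This equals 1 for $z<-2\delta$, equals $\frac12$ for $|z|\le\delta$, and vanishes for $z>2\delta$. So $\sum_P\phi_H(P)$ satisfies (9) even without the terms $\lambda J$. Storing all multiplicities gives $E(J)=O(2^{(d+1)J}\log n)$. We use this for $J\le J_0=C'(1+\log\log n)$, where $C'$ is a large constant.

*Step 2 (full regions).* For $J>J_0$ let $l=\lfloor cJ\rfloor$, with a small constant $c$ chosen before $C'$, and let $\Lambda=2^{J+l}$. Divide the queries into the classes $\mathcal H_0=\{m=0\}$ and $\mathcal H_j=\{2^{j-1}\le m<2^j\}$, $j\ge1$.

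For each $j$ choose a measure $\omega_j$ of maximal total mass on the near pairs formed by a data point and a query in $\mathcal H_j$, subject to two conditions:

- every region $R$ has mass at most $\Lambda2^{\gamma_0l-\beta\,\mathrm{level}(R)}$;
- if $j\ge1$, every data point has mass at most $2^{-j}$.

Only finitely many regions contain near pairs, so this is a finite linear program.

We have $\|\omega_j\|<\Lambda$. Otherwise $\omega_j/\|\omega_j\|$ satisfies the hypothesis of Lemma 3. But for each query in $\mathcal H_j$ the points with $|z|\le\delta$ carry $\omega_j$-mass at most 1, so the probability in that lemma would be at most $1/\Lambda$.

Call a region *full* if its constraint is tight for some $j$. A pair lies in $O(J^2)$ regions, so

$$\sum_{R\text{ full}}2^{-\beta\,\mathrm{level}(R)}=O(2^{-\gamma_0l}\log^3n).\tag{10}$$

For large $C'$ this is below any prescribed constant. In particular, full regions have positive level.

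If a near pair $(P,H)$ with $H\in\mathcal H_j$ lies in no full region, maximality forces $j\ge1$ and $\omega_j(P)=2^{-j}$. Hence, for every $H$,

$$\#\{P:(P,H)\text{ is near and lies in no full region}\}\le2\Lambda\,m(H).\tag{11}$$

*Step 3 (the code).* List the full regions and store three kinds of data.

1. Consider a full query cube of level $b$. Outside $O(1)$ boxes of shape $(0,b)$, every point has $|z|>2\delta$, with a fixed sign, for all queries of the cube. Store the number of such points with negative sign. Encode the points of each of the $O(1)$ boxes recursively through (1), with parameter $J-b$.

2. Order the full boxes by increasing $b$. Assign to each box its data points, except those that belong to an earlier full box whose cube $W$ contains its own. For a fixed $p$ the cubes $W\ni p$ are nested, so every point of these boxes is assigned exactly once among them. Encode each assigned set recursively through (1).

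3. The points left unassigned for $p$ depend only on the level-$l$ cube containing $p$. For each such cube and each level-$l$ point cube, store the number of unassigned points. Also store an approximation (T4) of their rounded copies, with $\theta=\lambda/(2\Lambda)$.

*Step 4 (correctness).* A query in a full query cube is answered from part 1. For any other query, add the recursive answers of the boxes in part 2 with $p\in W$ to the estimate of $\sum\phi_H$ from part 3.

That estimate is exact on a point cube throughout which $|z|>2\delta$. All points of the other point cubes are near $H$. By (11), the total error is at most $\lambda m(H)$. Each recursive answer satisfies (9) for its own points, with $J-1$ in place of $J$ in the coefficients. Adding these inequalities gives (9).

*Step 5 (length).* Part 3 takes $O(2^{(2d+1)l}\Lambda^{2-2/(d+2)}\log^Cn)$ bits. Since $2-2/(d+2)<\beta$, this is $O(2^{\beta J}\log^Cn)$ for small $c$. Therefore

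$$E(J)\le C\sum_{R\text{ full}}\bigl(E(J-\mathrm{level}(R))+\log n\bigr)+O(2^{\beta J}\log^Cn).$$

Suppose $E(J')\le B2^{\beta J'}$ for all $J'<J$, with $B\ge\log n$. By (10), the first term is at most $\frac12B2^{\beta J}$. A sufficiently large $B=O(\log^{O(1)}n)$ covers both the second term and the base case. ∎

### A.5 Proof of Theorem 1 (exact rank)

We give codes for which equality implies $(O(\epsilon\log\frac1\epsilon),0)$-closeness. Reducing $\epsilon$ by logarithmic factors and applying Lemma 1(a) then proves the theorem.

The first term of the minimum follows from (T1). The third follows by storing $C_A$ on an $\epsilon$-net of $\Delta\times[-6,6]$. The middle term is the smallest only if $1\le n/n_*\le\epsilon^{-(d+2)/4}$. In that case put

$$r=\sqrt\epsilon\,(n/n_*)^{-2/(d+2)}\in[\epsilon,\sqrt\epsilon].$$

Store the patches of every block. Partition $[0,2)^d$ into cubes $Q$ of side $h\asymp r$ and diameter at most $r$. If the ellipsoids of a block cover $Q$, the decoder can see this and uses the patches on $Q$. Otherwise Lemma 2 provides an affine approximation on all of $Q$.

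Let $v_Q$ be the lowest corner of $Q$ and $p=(v-v_Q)/h$. The affine approximation can be written as

$$5h(j+y+x\cdot p)-2h\textstyle\sum_ip_i,\qquad(x,y)\in[0,1)^{d+1},$$

with an integer $j=O(1/h)$. For each $(Q,j)$, encode the points $(x,y)$ by Lemma 4, with $2^J\asymp r/\epsilon$, with $\beta=1+d/2+\gamma$, and with $n+\lceil1/\epsilon\rceil$ in place of $n$.

Summing all contributions gives, for every $(v,t)$, a number between $C_A(v,t-O(\epsilon_1))$ and $C_A(v,t+O(\epsilon_1))$. So equal codes imply the required closeness. Up to logarithms, the length is at most

$$nr\epsilon^{-(d+1)/2}+r^{-(d+1)}(r/\epsilon)^{\beta}\le2\epsilon^{-\gamma}b_*(n/n_*)^{d/(d+2)}.\qquad∎$$

### A.6 Proof of Theorem 2 (a corrected sample)

Let $A$ consist of $m$ bounded blocks. By (T1), replace each by a member of a fixed $\epsilon$-net of bounded blocks, so that it takes $O(\epsilon^{-d/2})$ bits. Let $\mathbb E$ and $\|\cdot\|$ denote the mean and the $L^2$ norm over a uniformly random block of $A$. Put $\phi(z)=\min(1,\max(0,z/\epsilon))$, and for $q=(v,t)$ put $\phi_q(U)=\phi(S_U(v)-t)$.

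*Step 1 (few anchors).* Let $0<\tau\le1$. We claim that a set of queries whose functions $\phi_q$ are pairwise more than $3\sqrt\tau$ apart has size $O(\tau^{-1}(\epsilon\tau)^{-d/2})$.

Increase each $t$ until $\mathbb E\phi_q$ is a multiple of $\tau$. By monotonicity this moves $\phi_q$ by at most $\sqrt\tau$, so the functions remain $\sqrt\tau$ apart.

Take two queries $q,q'$ with equal means. Let $x,x'$ be the slopes of pieces of $U$ active at $v,v'$. Put $z=S_U(v)-t$ and $z'=S_U(v')-t'$. Convexity gives

$$x'\cdot(v-v')\le z-z'+t-t'\le x\cdot(v-v').$$

Since $\phi$ is nonnegative, nondecreasing and $1/\epsilon$-Lipschitz,

$$\epsilon(\phi_q-\phi_{q'})^2\le(\phi_q-\phi_{q'})(z-z')\le(\phi_qx-\phi_{q'}x')\cdot(v-v')-(\phi_q-\phi_{q'})(t-t').$$

The last term has mean zero. With $X_q=\mathbb E\,\phi_qx\in[-1,1]^d$ we get

$$\epsilon\tau\le(X_q-X_{q'})\cdot(v-v')\le\tfrac14\bigl|(X_q+v)-(X_{q'}+v')\bigr|^2.$$

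So for each of the $O(1/\tau)$ means, the vectors $X_q+v$ are $2\sqrt{\epsilon\tau}$-separated in a bounded subset of $\mathbb R^d$. The claim follows.

*Step 2 (the code).* Put $\tau=\eta^{4/(d+4)}\ge\eta$. Let $\mathcal Q$ be a fixed $\epsilon$-net of $\Delta\times[-7,7]$. Choose a maximal subset of $\mathcal Q$ separated as in Step 1, and call its members *anchors*. Store the anchors and their means to within $\eta$. Also store a sample of $C\tau\eta^{-2}\log(1/\epsilon)$ blocks.

For $q,q'\in\mathcal Q$ let $\rho=\|\phi_q-\phi_{q'}\|^2$, and let $\hat\rho$ be its sample version. By Bernstein's inequality and a union bound, some sample satisfies both of the following for all $q,q'$:

- $|\hat\rho-\rho|\le(\rho+\tau)/2$;
- if $\rho\le29\tau$, the sample mean of $\phi_q-\phi_{q'}$ is within $\eta$ of its mean.

Given $q$, the decoder selects the anchor $q'$ with the least $\hat\rho$. Some anchor has $\rho\le9\tau$, so the selected one has $\hat\rho\le14\tau$ and $\rho\le29\tau$. Its stored mean plus the sample mean of $\phi_q-\phi_{q'}$ is within $2\eta$ of $\mathbb E\phi_q$.

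Since $\mathbf 1\{z\le0\}\le1-\phi(z)\le\mathbf 1\{z\le\epsilon\}$, equal codes imply $(O(\epsilon),4\eta m)$-closeness. Up to logarithms, the length is

$$\epsilon^{-d/2}\bigl(\tau^{-1-d/2}+\tau\eta^{-2}\bigr)=2\epsilon^{-d/2}\eta^{-2+4/(d+4)}.$$

Reduce $\epsilon$ and $\eta$ by factors $O(L)$ and apply Lemma 1(a). ∎

### A.7 Proof of Lemma 5 (lattice blocks)

*Step 1 (the functions).* Put $b=10a$, $T=3ba^2$ and $g=\lfloor c(\epsilon a^4)^{-1/2}\rfloor$, where $c$ is a small constant. For small $c_0$ we have $g\ge1$. A *cell* is a pair $(w,o)\in3T[g]^d\times3b[a^2]^d$. There are $G=(ga^2)^d\asymp\epsilon^{-d/2}$ cells.

The functions are indexed by $(x,y)\in[a]^d\times[a^4]$. Given bits $\sigma_{x,y,w,o}$, define

$$f_{x,y,w}(p)=x\cdot p+y+\max_o\Bigl\{\frac{2o\cdot p-|o|^2}{b^2}+\sigma_{x,y,w,o}\Bigr\},$$

$$F_{x,y}(p)=\max_w\Bigl\{C_1a^4\,\frac{2w\cdot p-|w|^2}{T^2}+f_{x,y,w}(p-w)\Bigr\}.$$

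Let $A_\sigma$ consist of the functions $v\mapsto2\epsilon F_{x,y}(30dTg\,v)$. Every piece of $f_{x,y,w}$ is $O(a^4(1+|p|/T))$ in absolute value. So each of the $G$ pieces of a final function is $O(\epsilon a^4g^2(1+|v|))$. This gives (i) when $c$ is small in terms of $C_1$.

*Step 2 (lattice queries).* Let $p=w+o+u$ with $u\in[b]^d$. The corresponding $v$ lies in $[0,\frac1{10d}]^d$. We use the identity $2w'\cdot p-|w'|^2=|p|^2-|p-w'|^2$.

For $w'\ne w$ put $R=|p-w'|/T\ge2$. Then

$$R^2-|p-w|^2/T^2\ge\max(3,R^2-d)\ge3R^2/(d+3),$$

while the two terms $f$ are $O(a^4R)$. For large $C_1$, the outer maximum is therefore attained at $w$. Similarly $|o+u-o'|^2-|u|^2\ge3b^2$ for $o'\ne o$, so the inner maximum is attained at $o$. Thus

$$F_{x,y}(p)=\Gamma(p)+x\cdot(o+u)+y+\sigma_{x,y,w,o},$$

where $\Gamma$ does not depend on $x$, $y$ or $\sigma$.

Let $z_{x,y}$ be the entries of $\sigma-\sigma'$ in this cell. For an integer $t$, the counts of $A_{\sigma'}$ and $A_\sigma$ at the threshold $2\epsilon(\Gamma(p)+t)$ differ by

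$$D(u,t)=\sum_{x,y}z_{x,y}\,\mathbf 1\{x\cdot(o+u)+y=t\}.$$

Raising the threshold by $\epsilon$ changes neither count.

*Step 3 (a large difference).* Let $E$ be the set of $\xi\in[0,1]$ for which $j\xi$ has distance at least $1/(4a)$ from $\mathbb Z$ for all $1\le j<a$. Then $|E|\ge\frac12$. Put

$$\hat z_x(\xi)=\sum_yz_{x,y}\,\mathrm e(\xi y),\qquad Q(z)=\sum_x\int_E|\hat z_x|^2.$$

Parseval's identity, followed by (T3) in each coordinate for $\xi\in E$, gives

$$\sum_{u,t}D(u,t)^2=\int_0^1\sum_u\Bigl|\sum_x\hat z_x(\xi)\,\mathrm e\bigl(\xi x\cdot(o+u)\bigr)\Bigr|^2d\xi\ge(b/2)^d\,Q(z).$$

The left side has $O(b^da^4)$ nonzero terms. So $Q(z)\ge m/8$ implies $\max|D|=\Omega(a^{d/2})$, which is (ii).

*Step 4 (many choices of bits).* The form $Q$ satisfies $0\le Q(z)\le|z|^2$ and has trace $|E|m\ge m/2$. For independent uniform $\sigma,\sigma'$, the sum of $Q(z)$ over all cells has mean at least $mG/4$. By (T5), it is below $mG/8$ with probability at most $2e^{-\Omega(mG)}$. For small $c_0$ the number $G$ is large, and a union bound yields $2^{\Omega(mG)}$ vectors $\sigma$ such that any two have $Q(z)\ge m/8$ in some cell. ∎

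### A.8 Proof of Theorem 3 (lower bounds)

By (F2), the functions of Lemma 5 become scores of legal blocks after adding $\frac12$. All multisets below have $\epsilon^{-O(1)}$ blocks, so the denominator in Lemma 1(b) is $O(\log(1/\epsilon))$.

(a) *Step 1 (up to the threshold).* Apply Lemma 5 with $3\epsilon$ in place of $\epsilon$, taking the largest $a$ with $a^{d+4}\le n/c_\alpha$ and $3\epsilon\le c_0a^{-4}$. Then $m\asymp\min(n,n_*)$, and Lemma 1(b) proves the claim for $n=O(n_*)$.

*Step 2 (shielded copies).* Put $g=\lfloor c\min\{(n/n_*)^{4/(3d)},1/\epsilon\}\rfloor$ for a small constant $c$. If $g=0$, Step 1 applies. Otherwise let $\epsilon'=3C_2g\epsilon$, where $C_2$ is a large constant chosen before $c$. Take the family of Lemma 5 for $\epsilon'$ and $a=\lfloor(c_0/\epsilon')^{1/4}\rfloor\ge1$.

Choose a member of this family for each *site* $(o,j)\in[g]^d\times[g]$. Replace each of its functions $f$ by

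$$F(p)=j+\max\{f(p-o),\ \|p-o\|_\infty-\tfrac12\},$$

and use the score $\frac12+F(dg\,v)/(C_2g)$. For large $C_2$ all pieces take values in $[0,1]$ on $\Delta$, so (F2) applies.

Suppose two choices differ at the site $(o,j)$. Let $(u,t)$ witness Lemma 5(ii) there. At $u$ all functions of the family have absolute value below $0.1$. A witness needs a nonzero first count and a second count below $a^{d+4}$, so $[t,t+\epsilon']\subset[-0.1,0.1]$.

Query $p=o+u$, which corresponds to a point of $\Delta$. A function of a site $(o,j')$ takes the value $j'+f(u)$. For a site $(o',j')$ with $o'\ne o$, we have $\|p-o'\|_\infty\ge0.9$. By Lemma 5(i) the cone attains the maximum, and the value is within $0.1$ of $\mathbb Z+\frac12$.

So every site other than $(o,j)$ contributes the same count, for both choices, at the thresholds $j+t$ and $j+t+\epsilon'$. The two multisets are therefore not $(3\epsilon,0)$-close.

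*Step 3 (counting).* The number of blocks is $g^{d+1}a^{d+4}=O(n_*g^{3d/4})$, which is at most $n/c_\alpha$ for small $c$. The logarithm of the number of choices is

$$\Omega\bigl(g^{d+1}(g\epsilon)^{-1-3d/4}\bigr)=\Omega(b_*g^{d/4})=\Omega\bigl(\min\{b_*(n/n_*)^{1/3},\ \epsilon^{-(d+1)}\}\bigr).$$

Apply Lemma 1(b).

(b) Take $a=\lfloor(c/\eta)^{2/(d+8)}\rfloor$ with a small constant $c$, and put $\eta_0=c$. Then $a\ge1$. The assumptions on $\eta$ and $n$ give

$$3\epsilon\le c_0a^{-4},\qquad c_\alpha a^{d+4}\le n,\qquad2c_\alpha\eta\,a^{d+4}\le c_1a^{d/2}.$$

So the family of Lemma 5, with $3\epsilon$ in place of $\epsilon$, meets the hypotheses of Lemma 1(b). The logarithm of its size is $\Omega(a^{d+4}\epsilon^{-d/2})=\Omega(\epsilon^{-d/2}\eta^{-2+8/(d+8)})$. ∎

## References

[1] X. Liu, R. Liu, Y. Liu, H. Huo, Y. Yang and P. S. Nielsen, "CALQA: Conformal screening of forecast-ensemble configurations from one mergeable state," arXiv:2610.13249, 2026.

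[2] P. K. Agarwal, G. Cormode, Z. Huang, J. M. Phillips, Z. Wei and K. Yi, "Mergeable summaries," *ACM Trans. Database Syst.*, 2013.

[3] J. L. Bentley and J. B. Saxe, "Decomposable searching problems I," *J. Algorithms*, 1980.

[4] G. D. da Fonseca and D. M. Mount, "Approximate range searching: The absolute model," *Comput. Geom.*, 2010.

[5] J. Matoušek, E. Welzl and L. Wernisch, "Discrepancy and approximations for bounded VC-dimension," *Combinatorica*, 1993.

[6] Z. Wei and K. Yi, "Tight space bounds for two-dimensional approximate range counting," *ACM Trans. Algorithms*, 2018.

[7] B. Chazelle and A. Lvov, "A trace bound for the hereditary discrepancy," *Discrete Comput. Geom.*, 2001.

[8] A. Adibelli and I. Tomon, "Discrepancy of geometric incidences," arXiv:2608.28354, 2026.

[9] A. Cohen, C. Pohoata and D. Zakharov, "Lower bounds for incidences," arXiv:2409.07658, 2024.

[10] D. Preiss, "Differentiability of Lipschitz functions on Banach spaces," *J. Funct. Anal.*, 1990.

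[11] E. Bombieri and H. Iwaniec, "On the order of $\zeta(\frac12+it)$," *Ann. Scuola Norm. Sup. Pisa*, 1986.

[12] E. M. Bronshtein, "$\varepsilon$-entropy of convex sets and functions," *Siberian Math. J.*, 1976.

[13] S. Arya, G. D. da Fonseca and D. M. Mount, "Optimal area-sensitive bounds for polytope approximation," *SoCG*, 2012.

[14] B. Klartag, "On convex perturbations with a bounded isotropic constant," *Geom. Funct. Anal.*, 2006.

[15] S. Bubeck and R. Eldan, "The entropic barrier: A simple and optimal universal self-concordant barrier," *COLT*, 2015.

[16] R. T. Rockafellar and S. Uryasev, "Optimization of conditional value-at-risk," *J. Risk*, 2000.

[17] R. M. Dudley, "Metric entropy of some classes of sets with differentiable boundaries," *J. Approx. Theory*, 1974.

[18] C. Borell, "Convex measures on locally convex spaces," *Ark. Mat.*, 1974.

[19] H. L. Montgomery and R. C. Vaughan, "Hilbert's inequality," *J. London Math. Soc.*, 1974.

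[20] M. Rudelson and R. Vershynin, "Hanson–Wright inequality and sub-gaussian concentration," *Electron. Commun. Probab.*, 2013.
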